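# The Carbon Copy onto Dirty Paper Channel with Equivalent States: A Short Converse and the Exact Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "carbon copy onto dirty paper" channel, one message is sent to $M$ receivers. Each observes the input, Gaussian noise and its own Gaussian state, and the transmitter knows all the states in advance. For equal noise variances and jointly Gaussian states with a common variance and a common pairwise correlation, Rini and Shamai characterized capacity to within 2.25 bits per channel use. We give a shorter proof, which also closes the gap. The receivers are told enough about the states that the unknown remainders sum to zero. One entropy inequality then covers every $M$ and every feasible correlation, and it matches the rate of two-layer dirty paper coding. The 2.25-bit theorem follows in a few lines. One of its three cases is misprinted in the original, and we prove that case in the form derived in the original's appendix.

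**Index Terms:** Gel'fand-Pinsker problem; compound channel; carbon copying onto dirty paper.

Costa [2] showed that in the Gaussian version of the Gel'fand-Pinsker (GP) channel [1], an additive state known to the transmitter costs no rate. Khisti, Erez, Lapidoth and Wornell [3] asked what happens when the same message must reach several receivers with different states. Their model is the "Carbon Copying onto Dirty Paper" (CCDP) channel. Rini and Shamai [4], [5] studied it with any number $M$ of statistically equivalent states, and their main theorem gives its capacity to within 2.25 bits per channel use (bpcu).

The converse in [4] has several stages. A recursion over the receivers produces conditional entropies of successive state differences, which are evaluated through a tridiagonal covariance matrix. The result is optimized over the state gain with the help of a monotonicity lemma. Positive and negative correlations are then reduced to the independent case by separate arguments.

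This note replaces those stages with one choice of side information: *the parts of the states that stay hidden should sum to zero*. The input is the same at all receivers, so it is orthogonal to such a state vector. The cross terms in the total received power therefore vanish, and the joint output entropy splits into a state term and a noise term. The resulting bound is tight. To our knowledge, the exact capacity was not previously known even for two independent states.

The other ingredients are known. Averaging Fano's inequality over the receivers and passing to the joint entropy comes from [3]. So does the choice of a convenient noise correlation, a device that goes back to Sato [10]. Revealing an independent Gaussian component of the states is how [4] proves monotonicity and treats positive correlation. The coding scheme is the two-receiver scheme of [3], with $M$ time slots as in [4].

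Sec. I defines the model and Sec. II recalls earlier results. Sec. III illustrates the idea for two receivers, Sec. IV states the general theorems, and Sec. V concludes. The complete proofs are in the two appendices and use no result of [3], [4] or [5].

## I. Channel Model

The CCDP channel with Equivalent States (CCDP-ES) has $M\ge2$ real outputs
$$
Y_m^N=X^N+cS_m^N+Z_m^N,\qquad m\in[1\ldots M]. \tag{1}
$$
Each noise sequence is iid $\mathcal N(0,1)$. The state vector $\mathbf S=(S_1,\ldots,S_M)$ is iid over time and $\mathcal N(0,\Sigma_S)$, with unit variances and pairwise correlation $\rho$. The uniform message $W$, the states and the noises are independent.

The input is a function of $(W,\mathbf S^N)$ and satisfies $\mathbb E\|X^N\|^2\le NP$. The capacity $\mathcal C$ is the supremum of the rates at which every receiver can decode $W$ with vanishing average error probability. Logarithms are in base 2.

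Let $\mathbf 1$ be the all-ones vector, and let $\Pi=\mathbf I-\frac1M\mathbf 1\mathbf 1^{T}$ be the projection onto the vectors with zero sum. Then
$$
\Sigma_S=(1-\rho)\,\Pi+\bigl(1+(M-1)\rho\bigr)(\mathbf I-\Pi), \tag{2}
$$
so the feasible correlations are $-1/(M-1)\le\rho\le1$.

Write $A=\frac cM\sum_m S_m$ for the average state. By (2), each deviation $cS_m-A$ has variance
$$
s=\frac{M-1}{M}(1-\rho)c^2. \tag{3}
$$
Capacity will depend on $c$ and $\rho$ only through $s$.

## II. Related Results

• **CCDP channel with independent states.** For $M=2$ and $\rho=0$, the rate
$$
\max_{0\le p\le P}\ \frac12\log\Bigl(1+\frac{P-p}{1+p+c^2/2}\Bigr)+\frac14\log(1+p) \tag{4}
$$
is achievable [3, Th. 4]. It is shown in [3] to be within 0.78 bpcu of capacity, and to be optimal in the limits $P\to\infty$ and $c\to\infty$. An outer bound for $M$ independent states is given in [3, Eq. (31)]. The converses in both [3] and [4] bound the received power by $1+P+c^2+2|c|\sqrt P$, to allow for correlation between input and state. Our side information removes the cross term.

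• **Compound GP channel.** General inner bounds appear in [6] and [7]. For states that are multiples of one sequence, Piantanida and Shamai [7, Lem. 4.2] keep the input-state correlation as a parameter in the outer bound. For $M=2$ and $\rho=-1$, the states already sum to zero, and their bounds meet when $1\le c^2\le 1+P$. This is the closest earlier case of an exact result that we know.

• **Dirty paper coding.** We use Costa's theorem in the dithered form of Erez, Shamai and Zamir. In this form the transmitted signal is independent of the interference, so two pre-coders can be stacked.

**Theorem 1. Dithered dirty paper pre-coding [8].** *For every $\epsilon>0$ there is a dimension $k$ such that, for all $q,\nu>0$, some lattice $\Lambda\subset\mathbb R^k$ with Voronoi cell $\Omega$ has the following properties. Let $\alpha=q/(q+\nu)$ and let the dither $D$ be uniform on $\Omega$. For a symbol $U\in\Omega$ and an interference $J\in\mathbb R^k$, put $X=(U-\alpha J-D)\bmod\Lambda$.*

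*(a) For each fixed $(U,J)$, the vector $X$ is uniform on $\Omega$, with mean zero and $\mathbb E\|X\|^2=kq$.*

*(b) If $Y=X+J+Z'$, then*
$$
(\alpha Y+D)\bmod\Lambda=\bigl(U+\alpha Z'-(1-\alpha)X\bigr)\bmod\Lambda. \tag{5}
$$

*(c) If $U$ is uniform on $\Omega$, the vectors $U,X,Z'$ are independent, and $\mathbb E\|Z'\|^2\le k\nu$, then the mutual information between $U$ and (5) is at least $k\bigl(\frac12\log(1+q/\nu)-\epsilon\bigr)$.*

Here (a) is translation invariance and (b) is substitution. Part (c) holds because the noise in (5) has power at most $q\nu/(q+\nu)$ per dimension, and there are lattices with $\frac1k\log\operatorname{vol}\Omega\ge\frac12\log(2\pi eq)-\epsilon$ [9].

## III. The 2-CCDP Channel with Independent States

This section is an illustration and is not used later. Take $M=2$, $\rho=0$ and $c\neq0$. The states are $A+T$ and $A-T$, where $T=c(S_1-S_2)/2$ is independent of $A$ and has variance $s=c^2/2$.

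Give $A$ to both receivers and let their noises coincide. They are left with
$$
V_1=X+T+Z,\qquad V_2=X-T+Z.
$$
However $X$ depends on $T$, the two received powers average to at most $1+P+s$. The difference $V_1-V_2=2T$ is independent of $(W,A)$, and once it is known, the noise $Z$ still remains in $V_1$. Fano's inequality thus gives, with entropies taken per channel use and in the limit of long blocks,
$$
2R\le h(V_1)+h(V_2)-h(V_1,V_2\mid W,A)\le\log(1+P+s)-\tfrac12\log(4s).
$$
For $1\le s\le1+P$, this bound on $R$ is the rate in (4) at $p=s-1$. For larger $s$ we will also reveal part of $T$. For smaller $s$ we will correlate the noises only partly.

## IV. The CCDP-ES Channel

The transmitter uses two layers. The base layer has power $P-p$, is pre-coded against the average state $A$, and is decoded by everyone. The top layer has power $p$ and serves the receivers in turn, each for a fraction $1/M$ of the time. The rate is
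$$
R^{\rm IN}(p,s)=\frac12\log\Bigl(1+\frac{P-p}{1+p+s}\Bigr)+\frac1{2M}\log(1+p). \tag{6}
$$
Its derivative in $p$ has the sign of $s-(M-1)(1+p)$. Hence $f(s)=\max_{0\le p\le P}R^{\rm IN}(p,s)$ equals
$$
f(s)=\begin{cases}
\frac12\log\bigl(1+\frac P{1+s}\bigr) & s\le M-1,\\[3pt]
\frac12\log(1+P+s)-\frac{M-1}{2M}\log s-\frac12H_b\bigl(\frac1M\bigr) & M-1<s\le(M-1)(1+P),\\[3pt]
\frac1{2M}\log(1+P) & s>(M-1)(1+P),
\end{cases} \tag{7}
$$
where $H_b$ is the binary entropy function. The argument of Sec. III, with $\Pi$ in place of the difference of two outputs, shows that no scheme does better.

**Theorem 2. Capacity of the M-CCDP-ES.** *For every $M\ge2$, $P\ge0$, real $c$ and $-1/(M-1)\le\rho\le1$, the capacity of the channel (1) is $\mathcal C=f(s)$, with $s$ as in (3).*

*Proof:* See App. A.

In particular, (4) is the capacity for two independent states. For any $M$, time-sharing among the receivers is exactly optimal once $(1-\rho)c^2\ge M(1+P)$.

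The main theorem of [4] is stated in terms of $Q=(1-\max\{0,\rho\})c^2$. It follows from Th. 2 because $s$ and $Q$ differ by a factor of at most two.

**Theorem 3. The 2.25-bpcu characterization of [4, Sec. V], with its middle case corrected.** *Under the assumptions of Th. 2, let*
$$
R^{\rm OUT}=\begin{cases}
\frac12\log\bigl(1+\frac P{1+Q}\bigr)+\frac94 & Q\le M-1,\\[3pt]
\frac12\log(1+P+Q)-\frac{M-1}{2M}\log Q+\frac32 & M-1<Q\le(M-1)(1+P),\\[3pt]
\frac1{2M}\log(1+P)+2 & Q>(M-1)(1+P).
\end{cases} \tag{8}
$$
*Then $R^{\rm OUT}-2.25\le\mathcal C\le R^{\rm OUT}$.*

*Proof:* See App. B.

The first and third cases of (8), and all three ranges, are as in [4]. The middle case is printed there as
$$
\tfrac1{2M}\log(1+P)+\tfrac{M-1}{2M}\log Q+\tfrac32,
$$
which is not an upper bound. For $M=2$, $\rho=0$, $c^2=3$ and $P=2^{20}-1$, it is below 7 bpcu, while treating the state as noise achieves more than 9 bpcu. The middle case of (8), including its constant, is the expression actually derived in [4, App. D], with $Q$ in place of $c^2$.

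## V. Conclusion

For statistically equivalent Gaussian states, pre-coding against the average state is as good as revealing it to every receiver. What remains of the states sums to zero, and this makes a single entropy inequality tight. We obtain the exact capacity of the CCDP-ES and, from it, the constant-gap theorem of Rini and Shamai. The proof relies on the symmetry in (2) and does not settle the case of an arbitrary state covariance.

## Appendix A. Proof of Th. 2

**Capacity outer bound.** Set
$$
t=\min\{s,(M-1)(1+P)\},\qquad r=\min\Bigl\{1,\frac s{M-1}\Bigr\}.
$$
Since $t\le s$, (2) and (3) show that $c^2\Sigma_S-\frac{Mt}{M-1}\Pi$ is positive semidefinite. We may therefore generate the states, iid over time, as a sum of independent Gaussian vectors
$$
c\mathbf S=\mathbf G+\mathbf T,\qquad \mathbf T\sim\mathcal N\Bigl(0,\tfrac{Mt}{M-1}\Pi\Bigr).
$$
Each $T_m$ has variance $t$, and $\sum_mT_m=0$.

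A receiver's error probability does not depend on the other receivers' noises. So we may take the noises jointly Gaussian with pairwise correlation $r$.

Let $V_m=Y_m-G_m=X+T_m+Z_m$. Since $W$ is independent of $\mathbf G^N$, Fano's inequality gives, for an achievable rate $R$ and some $\epsilon_N\to0$,
$$
N(R-\epsilon_N)\le I(W;Y_m^N\mid\mathbf G^N)\le h(V_m^N)-h(V_m^N\mid W,\mathbf G^N).
$$
Summing over $m$ and using subadditivity of entropy,
$$
MN(R-\epsilon_N)\le\sum_mh(V_m^N)-h(\mathbf V^N\mid W,\mathbf G^N). \tag{9}
$$

For the first term, the cross terms $\mathbb E\langle X^N,T_m^N\rangle$ sum to zero, so $\sum_m\mathbb E\|V_m^N\|^2\le MN(1+P+t)$. The Gaussian entropy bound and concavity of the logarithm give
$$
\sum_mh(V_m^N)\le\frac{MN}2\log2\pi e(1+P+t). \tag{10}
$$

For the second term, write each vector in an orthonormal basis containing $\mathbf 1/\sqrt M$. Mark that coordinate by $\parallel$ and the other $M-1$ by $\perp$. Then
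$$
\mathbf V_\perp=\mathbf T_\perp+\mathbf Z_\perp,\qquad V_\parallel=\sqrt M\,X+Z_\parallel .
$$
The coordinates of $\mathbf V_\perp$ are iid Gaussian with variance $a$, and $Z_\parallel$ has variance $b$, where
$$
a=\frac{Mt}{M-1}+1-r>0,\qquad b=1+(M-1)r.
$$
The sequence $\mathbf V_\perp^N$ is independent of $(W,\mathbf G^N)$. Since $\mathbf 1$ is an eigenvector of the noise covariance, $Z_\parallel^N$ is independent of $\mathbf Z_\perp^N$, and hence of $(W,\mathbf G^N,\mathbf V_\perp^N,X^N)$. Therefore
$$
\begin{aligned}
h(\mathbf V^N\mid W,\mathbf G^N)&\ge h(\mathbf V_\perp^N)+h(V_\parallel^N\mid W,\mathbf G^N,\mathbf V_\perp^N,X^N)\\
&=\frac{(M-1)N}2\log2\pi ea+\frac N2\log2\pi eb.
\end{aligned} \tag{11}
$$
Substituting (10) and (11) into (9) yields
$$
\mathcal C\le\frac12\log\frac{1+P+t}{a}+\frac1{2M}\log\frac ab. \tag{12}
$$

The right side of (12) is a value of (6):

- If $s\le M-1$, then $t=s$ and $a=b=1+s$. The bound equals $R^{\rm IN}(0,s)$.
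- If $s>M-1$, then $r=1$ and $t=(M-1)(1+p)$ for some $p\in[0,P]$. Thus $a=M(1+p)=1+p+t$ and $b=M$, and the bound equals $R^{\rm IN}(p,t)$. This is $R^{\rm IN}(p,s)$, because either $t=s$ or $p=P$.

In both cases $\mathcal C\le f(s)$.

**Capacity inner bound.** Assume $P>0$, since otherwise $f(s)=0$. Fix $p\in[0,P]$ and $\epsilon>0$, and take $k$ from Th. 1. Divide time into $M$ equal slots, each consisting of many blocks of length $k$. In each block of slot $m$, send the sum $X_0+X_1$ of two pre-coder outputs with the following parameters, omitting a layer if its power is zero.

| Layer | Power $q$ | Interference $J$ | Noise $Z'$ | Noise power $\nu$ |
|---|---|---|---|---|
| $X_0$, for every receiver $j$ | $P-p$ | $A$ | $X_1+(cS_j-A)+Z_j$ | $1+p+s$ |
| $X_1$, for receiver $m$ | $p$ | $X_0+cS_m$ | $Z_m$ | $1$ |

Every block and layer has its own independent dither, known to all terminals. Apply Th. 1(a) first to $X_0$ and then to $X_1$. It shows that all these signals are mutually independent, and jointly independent of the message, states and noises. So the input power is $P$ and the noise powers are as listed.

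By (5), each layer is then a memoryless additive-noise channel modulo its lattice. Its law is the same in every slot and at every intended receiver. Use one code across all slots for the base layer. Use a second code, one slot long, for the top layer, and repeat its codeword in every slot. By Th. 1(c) and the channel coding theorem, all receivers decode both codes at any total rate below $R^{\rm IN}(p,s)-2\epsilon$.

To remove the shared randomness, run the scheme with power $P'<P$. Let $\delta_N\to0$ be the probability that some receiver errs. By Markov's inequality, the dither values for which the conditional power exceeds $P$, or the conditional error probability exceeds $\sqrt{\delta_N}$, have probability at most $P'/P+\sqrt{\delta_N}$. This is below one for large $N$, so some fixed choice of dithers meets both requirements. Maximizing over $p$ and letting $\epsilon\to0$ and $P'\to P$ gives $\mathcal C\ge f(s)$. ∎

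## Appendix B. Proof of Th. 3

We have
$$
s=\frac{M-1}M\bigl(1-\min\{0,\rho\}\bigr)Q,\qquad 1\le1-\min\{0,\rho\}\le\frac M{M-1},
$$
so $Q/2\le s\le Q$. By (6), $R^{\rm IN}(p,Q)\le R^{\rm IN}(p,s)\le R^{\rm IN}(p,Q)+\frac12$ for every $p\in[0,P]$. Th. 2 therefore gives
$$
f(Q)\le\mathcal C\le f(Q)+\tfrac12 .
$$
By (7) and (8), the difference $R^{\rm OUT}-f(Q)$ equals $\frac94$, $\frac32+\frac12H_b(1/M)$ and $2$ in the three cases. Each of these lies in $[\frac32,\frac94]$, so
$$
R^{\rm OUT}-\tfrac94\le f(Q)\le\mathcal C\le f(Q)+\tfrac12\le R^{\rm OUT}.\qquad∎
$$
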